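# The Cost of Routing in Mixtures of Experts under Feature Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture of Experts (MoE) can filter feature noise by ignoring input blocks that carry no signal. Sun, Nittala and Burkholz (2026) quantified this gain for an oracle router. We determine how much of it remains when the router must be stored or learned. Consider $k$ blocks of dimension $m\gg\log k$, noise variance $\sigma^2$, and any feature distribution for which a nearly perfect router exists. The oracle has risk at most $\sigma^2$. With $n$ training samples, or with $n$ bits of parameters, the optimal worst-case risk is
$$2\sigma^2\Big(\log k-\frac{(\log n)^2}{m}\Big)_+ + o(\sigma^2\log k).$$
Reaching the oracle costs $\exp\big((1+o(1))\sqrt{m\log k}\big)$. Below this budget, there are instances with unbounded oracle gain on which no architecture asymptotically beats the dense linear estimator. We also obtain the sharp law for $m\asymp\log k$ and for data that stay routable under much stronger noise.

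## 1 Introduction

MoE layers send each input to a few experts chosen by a router (Shazeer et al., 2017). Besides saving computation, this can improve prediction. Sun, Nittala and Burkholz (2026), henceforth SNB, exhibit one mechanism. In their model, one of $k$ feature blocks carries signal and every block carries Gaussian noise. A dense linear estimator collects noise from all blocks, while a correctly chosen expert collects it from one. With equally many weights, the risks can differ by a factor approaching $k$.

This comparison does not charge for the router. SNB justify the omission with a polynomial sample bound for quadratic discriminant analysis (QDA), which is the Bayes rule for Gaussian blocks. Their risk formulas, however, need only second moments, and their model allows general block distributions. It is natural to hope for a matching extension of the routing result: whenever a nearly perfect router exists, a model of moderate size should be able to realize the oracle gain.

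We show that this extension is false, and we find the optimal guarantee at every budget. An active block can be recognized by its energy or by its resemblance to stored patterns. Combining these two tests turns out to be minimax optimal, including the leading constant.

**Contributions**

- We find the sharp exponent of both the sample complexity and the model size needed for routing (Theorem 4.1).
- We determine the tradeoff between budget and prediction risk. Plain magnitude thresholding is minimax optimal up to size $\exp(o(\sqrt{m\log k}))$ (Theorem 4.2).
- We construct routable instances on which every method below the threshold loses the entire advantage over the dense estimator, even when routing remains possible at a polynomially larger noise level (Theorem 4.3).

## 2 Related Work

**Theory of routing.** Chen et al. (2022) and Chowdhury et al. (2023) prove benefits of routing on specific structured distributions. He et al. (2026) derive oracle bounds for learning a router from a given class. Ghosh, Nguyen and Rinaldo (2026) bound the routing cost by the Natarajan dimension of the class and show that some such condition is needed. They also prove a minimax lower bound for estimating linear experts. We ask how large *any* class must be to filter feature noise. Jalali, Nuzman and Saniee (2019) give exponential size bounds for approximating Gaussian-mixture discriminants with one hidden layer. A second hidden layer removes their obstruction, whereas ours applies to every architecture.

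**Sparse estimation and detection.** The factor $2\log k$ paid for an unknown support is classical (Donoho and Johnstone, 1994). Collier, Comminges and Tsybakov (2017) treat linear functionals. Detecting a length-$m$ signal at one of $k$ locations takes energy of order $\log k$ for a known shape, and $\log k+\sqrt{m\log k}$ for an arbitrary shape (Ingster and Suslina, 2003; Cai and Yuan, 2014). Our energy test and truncated likelihood argument come from this literature. In our problem, the distribution of shapes must be learned or stored.

**Covert communication and resolvability.** Hiding a weak random Gaussian codebook in noise is the idea behind the square-root law of covert communication (Bash, Goeckel and Towsley, 2013; Wang, Wornell and Zheng, 2016; Bloch, 2016). The function $\Psi$ below is the Gaussian tradeoff between information and detectability, which also arises in asynchronous communication (Polyanskiy, 2013). Replacing an input distribution by a random list is the soft-covering idea of Wyner (1975) and Han and Verdú (1993). We borrow these tools. To our knowledge, the resulting budget–risk law, with an upper bound valid for all routable distributions, is new.

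## 3 Problem Setting

**Notations.** Logarithms are natural, $a_+=\max(a,0)$, and $|\cdot|$ is the Euclidean norm. The letters $C,c$ denote positive absolute constants. Limits are taken as $k\to\infty$, uniformly in all other parameters except a fixed $\varepsilon>0$.

**Problem formulation.** We use the SNB model with balanced experts. There are $k$ blocks of $m+1$ coordinates, so $d=k(m+1)$. Draw $z$ uniformly from $[k]$, draw $x_z\sim\mu_z$, and set the other blocks of $x$ to zero. The label and the observed features are
$$y=\beta_z^\top x_z,\qquad \bar x=x+e,\qquad e\sim\mathcal N(0,\sigma^2I_d).$$
The $\beta_i$ are known unit vectors, as when one starts from a trained dense model. An *instance* is a tuple $\mu=(\mu_1,\dots,\mu_k)$ with finite second-moment matrices $\Sigma_i$. A predictor $f$ has risk $\mathcal R(f)=\mathbb E(f(\bar x)-y)^2$. A router $\hat z$ has error $\mathbb P(\hat z(\bar x)\ne z)$.

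The optimal linear experts are $w_i^\star=(\Sigma_i+\sigma^2I)^{-1}\Sigma_i\beta_i$. Theorem 4.2 of SNB gives their oracle-routed risk and the optimal dense linear risk:
$$
\begin{aligned}
\mathcal R_{\rm Sparse}&=\frac{\sigma^2}{k}\sum_i\beta_i^\top\Sigma_i(\Sigma_i+\sigma^2I)^{-1}\beta_i\le\sigma^2,\\
\mathcal R_{\rm Dense}&=\frac{\sigma^2}{k}\sum_i\beta_i^\top\Sigma_i(\Sigma_i/k+\sigma^2I)^{-1}\beta_i\le k\sigma^2 .
\end{aligned}\tag{1}
$$

### 3.1 Why routable instances?

If the noise erases the identity of the active block, the oracle is an unfair benchmark. We exclude this case. Call an instance **$\Gamma$-routable** if its Bayes router has error at most $(\log k)^{-8}$ when the noise variance is raised to $\Gamma\sigma^2$.

The case $\Gamma=1$ says that a nearly perfect router exists. Larger $\Gamma$ gives a safety margin. Training and testing always use variance $\sigma^2$.

### 3.2 Methods with a budget

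A **method of budget $n$** is one of the following.

1. **A learner** that sees $n$ independent triples $(\bar x,y,z)$. It is scored by its expected risk or routing error.
2. **A model class** $\mathcal F$ of pseudo-dimension at most $n$, fixed before the instance. It is scored by the infimum of the risk or error over its members.

Pseudo-dimension is the VC dimension of the sets $\{(\bar x,a):f(\bar x)>a\}$, with routers viewed as functions into $[k]$. We make the usual measurability assumptions. A model stored in $n$ bits has pseudo-dimension at most $n$. A ReLU network with $W$ real weights has pseudo-dimension $O(W\cdot\text{depth}\cdot\log W)$ (Bartlett et al., 2019).

Every theorem below holds for each kind of method separately. The classes in our upper bounds use at most $n$ bits.

**Assumption 3.1.** $m\ge\log k$, $n\ge k$, and $1\le\Gamma\le\sqrt m/\log m$.

The budget enters through one number:
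$$\theta=\frac{\Psi(\Gamma\log n-\log k)}{\log k},\qquad \Psi(a)=\frac m2\big(e^{2a/m}-1\big)-a .$$
We have $\Psi(a)\ge a^2/m$, with asymptotic equality for $a=o(m)$. Hence, if $m/\log k\to\infty$,
$$(1-\theta)_+=\Big(1-\frac{(\Gamma\log n)^2}{m\log k}\Big)_++o(1).\tag{2}$$

## 4 Filtering Noise Can Require a Huge Router

We treat routing, generalization, and the comparison with the dense estimator in turn. Assumption 3.1 holds throughout, and the proofs are in Appendix A.

### 4.1 Routing Has a Sharp Threshold

**Theorem 4.1.** *Fix $\varepsilon>0$. The minimax routing error of methods of budget $n$ over $\Gamma$-routable instances is $1-o(1)$ if $\theta\le1-\varepsilon$, and $o(1)$ if $\theta\ge1+\varepsilon$.*

For $\Gamma=1$, the critical budget is $k\exp(\Theta(\sqrt{m\log k}))$. It is polynomial in $d$ exactly when $m=O(\log k)$. For $m\gg\log k$ it equals $\exp\big((1+o(1))\sqrt{m\log k}\big)$.

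The polynomial guarantee in Theorem 4.1 of SNB therefore needs a distributional assumption, such as Gaussianity, if the benchmark is the Bayes router. No learning rule can obtain it from modular structure alone.

### 4.2 Generalization

**Theorem 4.2.**

*(i) The minimax risk of methods of budget $n$ over $\Gamma$-routable instances is*
$$2\sigma^2\log k\,\big((1-\theta)_++o(1)\big).$$

*(ii) Suppose $\theta\ge1+\varepsilon$ and the experts $w_i^\star$ are supplied. Then gates of budget $n$ achieve risk at most $\mathcal R_{\rm Sparse}+o(\sigma^2)$ on every $\Gamma$-routable instance.*

*(iii) Summing the outputs $\beta_i^\top\bar x_i$ whose squares exceed $(2+(\log k)^{-1/10})\sigma^2\log k$ gives risk at most $(2+o(1))\sigma^2\log k$ on every instance. This rule is thus asymptotically minimax whenever $\theta\to0$.*

The upper bound has a short explanation. Take $\sigma=1$ and write $x_z=(u,v)$, where $u=y$ is the coordinate along $\beta_z$. Put $\kappa=\frac m2\log(1+|v|^2/m)$. Up to lower-order terms, we prove two facts.

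- Stored patterns recognize inputs with $|x_z|^2/2\le\Gamma\log n$. A routable distribution cannot spread its weak inputs over too many patterns.
- An energy test recognizes inputs with $|x_z|^2/2-\kappa\ge\log k$. The left side equals $u^2/2+\Psi(\kappa)$.

An input that escapes both has $\kappa\ge\Gamma\log n-\log k$. Missing it therefore costs $u^2\le2(1-\theta)\log k$.

### 4.3 Instances Where the Whole Gain Is Lost

**Theorem 4.3.** *Fix $\varepsilon>0$, and let $s>0$ satisfy $\theta+s/(2\log k)\le1-\varepsilon$. For large $k$ there is a distribution over $\Gamma$-routable instances, each with*
$$\mathcal R_{\rm Sparse}=\frac{\sigma^2s}{1+s},\qquad \mathcal R_{\rm Dense}=\frac{\sigma^2s}{1+s/k},$$
*on which every method of budget $n$ has average routing error $1-o(1)$ and average risk at least*
$$(1-o(1))\,\sigma^2s\ \ge\ (1-o(1))\,\mathcal R_{\rm Dense}.$$
*This holds even if the experts $w_i^\star$ and the clean training features are supplied.*

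These instances can be far from the boundary of routability. With $m=k$ and $\Gamma=m^{0.49}$, the Bayes router tolerates a polynomial increase in noise, yet a budget of $\exp(m^{0.01})$ gains nothing over the dense estimator. In general, budget $n$ at margin $\Gamma$ is worth budget $n^\Gamma$ at margin $1$.

**Remark 4.4.** Large covariances do not remove the obstruction. The bounds $1-o(1)$ on routing error and $(1-o(1))\sigma^2s$ on risk persist under any prescribed lower bound on $\lambda_{\min}(\Sigma_i)$, as shown in Appendix A.5. In the regime where (1) promises a gain of $k$, the gain that can be guaranteed with $\theta\to0$ is $(1+o(1))\,k/(2\log k)$.

## 5 Conclusions

We determined how far the oracle guarantee of SNB extends when the only assumption is that a good router exists. Thresholding achieves risk $2\sigma^2\log k$ to leading order, with no stored router. For wide blocks and a bounded margin, any constant-factor improvement needs a stretched-exponential number of samples and parameters, and we found the exact exponent.

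The results are worst-case and asymptotic in $k$. They do not rule out cheap routing for Gaussian blocks. Our learner uses exhaustive search, and we leave open whether the same sample threshold can be reached from noisy features in time polynomial in $n$.

## A Proofs and Further Analysis

### A.1 Conventions

Rescale so that $\sigma=1$, and rotate each block so that $\beta_i$ is its first basis vector. Write $x_z=(u,v)\in\mathbb R\times\mathbb R^m$ and $\bar x_z=(\bar u,\bar v)$, so that $y=u$. We take $k$ large and set
$$L=\log k,\quad S=\sqrt{mL},\quad t=\Gamma\log n-L,\quad \Delta=S/\Gamma,$$
$$\gamma=L^{-1/10},\quad r=L^{1/8},\quad \eta=L^{-2}.$$
Assumption 3.1 gives $t\ge0$, $L\le S\le m$ and $\Delta\ge\sqrt L\log m$. Consequently
$$r\sqrt L=o(\gamma L),\qquad r\sqrt\Delta+\log m=o(\gamma\Delta).\tag{3}$$

The function $\Psi$ is increasing on $[0,\infty)$, and $\Psi(t)=\theta L$. Also
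$$\Psi(2S)\ge4L,\qquad \Psi'(a)=e^{2a/m}-1\le CL/S\quad\text{for }0\le a\le2S.\tag{4}$$
For $\lambda\ge0$ define
$$\kappa(\lambda)=\tfrac m2\log(1+\lambda),\qquad K(\lambda)=\tfrac m2\lambda-\kappa(\lambda)=\Psi(\kappa(\lambda)).$$
Since $\lambda=\Psi'(\kappa(\lambda))$, (4) shows that
$$K(\lambda)\le4L\ \Longrightarrow\ \kappa(\lambda)\le2S\ \text{ and }\ \lambda\le C\sqrt{L/m}.\tag{5}$$

An event holds *typically* if it fails with probability at most $Ce^{-r^2/2}$. This is smaller than any fixed power of $1/L$. Typically, a standard normal variable has absolute value at most $r$. Typically also $|\chi_m^2-m|\le3r\sqrt m$ (Laurent and Massart, 2000, Lemma 1).

Let $Q=\mathcal N(0,I_{m+1})$, and let $\ell(b,\xi)=\exp(\langle b,\xi\rangle-|b|^2/2)$ be the density of $\mathcal N(b,I)$ relative to $Q$. At noise variance $\Gamma$, divide all observations by $\sqrt\Gamma$. Inactive blocks then have law $Q$. The active block becomes $\tilde x=x_z/\sqrt\Gamma+g$ with $g\sim Q$. Given $z=i$, its density relative to $Q$ is
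$$\Lambda_i(\xi)=\int\ell(x/\sqrt\Gamma,\xi)\,d\mu_i(x).$$
The Bayes router selects the block with the largest likelihood ratio. We will use the identity
$$\log\ell(x_z/\sqrt\Gamma,\tilde x)=\frac{|x_z|^2}{2\Gamma}+\frac{\langle x_z,g\rangle}{\sqrt\Gamma}.\tag{6}$$

### A.2 Proof of Theorem 4.3

**Step 1: construction.** Choose $\lambda$ with $s/2+K(\lambda)=(1-\gamma)L$, and write $\kappa=\kappa(\lambda)$. Then $\Psi(\kappa)-\Psi(t)\ge(\varepsilon-\gamma)L$. By (4) and (5),
$$\kappa\ge t+c\varepsilon S,\qquad \lambda\le C\sqrt{L/m}.$$

Let $N=\lceil m^2n/k\rceil\le2m^2n/k$. Draw independent codewords $b_{ij}\sim\mathcal N(0,\lambda I_m)$ for $i\in[k]$ and $j\in[N]$. Let $\mu_i$ be uniform on the $4N$ points $(\pm\sqrt s,\pm b_{ij})$.

Each $\mu_i$ is centered and satisfies $\Sigma_i\beta_i=s\beta_i$. So (1) gives the stated risks. The experts $w_i^\star=\frac s{1+s}\beta_i$ reveal nothing about the codewords.

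**Step 2: routability.** Jointly over the codewords and a test point, $|x_z|^2=s+\lambda\chi_m^2$. Typically, therefore, $|x_z|^2\le CS$ and
$$|x_z|^2/2\ge(1-\gamma)L+\kappa-Cr\sqrt L\ge\Gamma\log n+c\varepsilon S/2.$$
We also have $\Lambda_z(\tilde x)\ge\ell(x_z/\sqrt\Gamma,\tilde x)/(4N)$. By (6) and (3), typically
$$\log\Lambda_z(\tilde x)\ge\log n+\frac{c\varepsilon\Delta}2-Cr\sqrt\Delta-\log\frac{8m^2n}k\ge L+\frac{c\varepsilon\Delta}4 .$$

By Markov's inequality, some inactive block reaches this level with probability at most $e^{-c\varepsilon\Delta/4}$. The average Bayes error at variance $\Gamma$ is thus $o(L^{-8})$. With probability $1-o(1)$ over the codewords, this error is at most $L^{-8}/2$. Call that event $\Omega$.

**Step 3: the averaged instance is hard.** Consider the instance in which $u=\pm\sqrt s$ is a uniform sign and $v\sim\mathcal N(0,\lambda I_m)$ is independent of it. At noise variance $1$, the active block has likelihood ratio
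$$\bar\Lambda(\bar u,\bar v)=\cosh(\sqrt s\,\bar u)\exp\Big(-\frac s2-\kappa+\frac{\lambda|\bar v|^2}{2(1+\lambda)}\Big).$$
In the active block, $|\bar v|^2/(1+\lambda)\sim\chi^2_m$. Typically, then,
$$\log\bar\Lambda\le s/2+K(\lambda)+Cr\sqrt L\le(1-\gamma/2)L.$$
Let $G=\{\bar\Lambda\le ke^{-\gamma L/2}\}$, so that $\mathbb P(\bar x_z\notin G)=o(1)$. Every router satisfies
$$\mathbb P(\hat z=z)\le o(1)+e^{-\gamma L/2}\sum_iQ^{\otimes k}(\hat z=i)=o(1).$$

Clipping a predictor to $[-\sqrt s,\sqrt s]$ cannot increase its risk, so assume $|f|\le\sqrt s$. The conditional mean of $u$ given $z$ and $\bar x$ is $\sqrt s\tanh(\sqrt s\,\bar u)$. Put
$$h(\bar u,\bar v)=\sqrt s\tanh(\sqrt s\,\bar u)\,\bar\Lambda\,\mathbf 1_G .$$
This function is odd in $\bar u$, so $\mathbb E_Qh=0$. Also $\mathbb E_Qh^2\le ske^{-\gamma L/2}$. Changing measure and applying Cauchy–Schwarz gives
$$\mathbb E[yf]\le o(s)+\mathbb E_{Q^{\otimes k}}\Big[f\cdot\frac1k\sum_ih(\bar x_i)\Big]\le o(s)+se^{-\gamma L/4}.$$
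Hence $\mathcal R(f)\ge s-2\mathbb E[yf]=(1-o(1))s$.

**Step 4: learners.** Give the learner as many as $mn$ samples from the random instance, including their clean features. The codeword index $(z,j)$ of the test point appears in training with probability at most $mn/(kN)\le1/m$.

When it does appear, replace the test codeword by a fresh $\mathcal N(0,\lambda I_m)$ vector. The modified test point is independent of the training data and has the law of Step 3. It differs from the true test point with probability at most $1/m$, and the clipped loss is at most $4s$. So the average routing accuracy is $o(1)$, and the average clipped risk is at least $(1-o(1))s$.

**Step 5: model classes.** We use the following standard bound. For a class of sets of VC dimension $V$, the expected largest deviation between true and empirical probabilities on $n'$ samples is at most $C\sqrt{V/n'}$ (Vershynin, 2018, Theorem 8.3.23).

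Let $\mathcal F$ have pseudo-dimension at most $n$, and take $n'=mn$. For routers, write
$$\mathbf 1[f=z]=\mathbf 1[f>z-\tfrac12]-\mathbf 1[f>z+\tfrac12].$$
For the clipped version $f_0$ of a predictor $f$, write
$$(f_0-y)^2=(\sqrt s+y)^2+\int_{-\sqrt s}^{\sqrt s}2(a-y)\,\mathbf 1[f>a]\,da,$$
and treat the two values of $y$ separately. The expected uniform deviations of the two losses are then at most $C/\sqrt m$ and $Cs/\sqrt m$.

Approximate empirical risk minimization on $mn$ samples therefore comes within $o(1)$, respectively $o(s)$, of the best clipped member of $\mathcal F$. It is a learner covered by Step 4, so the same lower bounds hold for $\mathcal F$.

Finally, condition on $\Omega$. This changes average errors by $o(1)$ and average clipped risks by $o(s)$. ∎

### A.3 Two ways to recognize an active block

We first show that a good router forces a large likelihood ratio in the active block.

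**Lemma A.1.** *If the Bayes routing error at variance $\Gamma$ is $\delta$, then for every $\tau\ge1$,*
$$\mathbb P\big(\Lambda_z(\tilde x)\le\tau k\big)\le1/k+4\sqrt{\tau\delta}.$$

*Proof.* Let $\xi_1,\dots,\xi_k$ be independent with law $Q$, and put $X_i=\Lambda_i(\xi_i)/k$. Then $\delta=\mathbb E[\sum_iX_i-\max_iX_i]$.

Put $Y_i=X_i\mathbf 1[X_i\le\tau]$ and $a_i=\mathbb EY_i\le1/k$. The probability to be bounded is $\alpha=\sum_ia_i$. For $I\subseteq[k]$, let $Y_I$ and $a_I$ denote sums over $I$. The sum minus the maximum is nondecreasing in each argument, so
$$\delta\ge\mathbb E\min(Y_I,Y_{I^c})\ge\frac1\tau\,\mathbb E\min(Y_I,\tau)\ \mathbb E\min(Y_{I^c},\tau).$$
Next, $\min(Y_I,\tau)\ge\tau\big(1-\prod_{i\in I}(1-Y_i/\tau)\big)$. By independence,
$$\mathbb E\min(Y_I,\tau)\ge\tau(1-e^{-a_I/\tau})\ge a_I/2.$$
Thus $4\tau\delta\ge a_Ia_{I^c}$. Averaging over a uniform subset $I$ gives
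$$16\tau\delta\ge\sum_{i\ne j}a_ia_j\ge\alpha(\alpha-1/k),$$
which implies the claim. ∎

Put $t_0=\min(t,2S)$. Call $x\in\mathbb R^{m+1}$ **light** if $|x|^2/2\le L+t_0-\gamma S$. Light points satisfy $|x|^2\le6S\le6m$.

**Lemma A.2 (stored patterns).** *There is a finite family $\mathcal T$ of subsets of $\mathbb R^{m+1}$, independent of the instance, with $k\log|\mathcal T|\le n/m^4$ and $Q(T)\le2\eta/k$ for all $T\in\mathcal T$. Every $\Gamma$-routable instance admits $T_1,\dots,T_k\in\mathcal T$ such that*
$$\mathbb P(x_z\text{ is light and }\bar x_z\notin T_z)\le C\eta .$$

*Proof.* We work at variance $\Gamma$ and then return to variance $1$.

*The family.* Let $H=n/m^6$ and $M=\lfloor H/k\rfloor$. Consider the points of the grid $m^{-2}\mathbb Z^{m+1}$ with norm at most $3\sqrt m$. There are fewer than $e^{m^2}-1$ of them. To each list $(b_j)$ of at most $M$ such points, associate
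$$U=\Big\{\xi:\sum_j\ell(b_j,\xi)>Mk/\eta\Big\}.$$
There are at most $e^{m^2M}$ lists, and $km^2M\le n/m^4$. Markov's inequality gives $Q(U)\le\eta/k$. If $M=0$, then $U$ is empty.

*Where light inputs land.* Let $\Lambda_i^\circ(\xi)$ be the integral defining $\Lambda_i(\xi)$, restricted to light $x$ with $\ell(x/\sqrt\Gamma,\xi)\le H$. The probability that $x_z$ is light and one of the following fails is at most $C\eta$.

1. $\ell(x_z/\sqrt\Gamma,\tilde x)\le H$ and $|\tilde x|\le6\sqrt m$. The norm bound holds typically. By (6) and (3), so does $\log\ell\le\log n-\gamma\Delta+r\sqrt{6\Delta}\le\log H$.
2. $\Lambda_z(\tilde x)>8k/\eta^2$. This follows from Lemma A.1, since $\delta\le\eta^4$.
3. $\Lambda_z^\circ(\tilde x)\ge\eta\Lambda_z(\tilde x)$. Given $z=i$, the probability that $x_z$ is light, item 1 holds and this fails is at most $\int\Lambda_i^\circ\,\mathbf 1[\Lambda_i^\circ<\eta\Lambda_i]\,dQ\le\eta$.

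When all three hold, $\tilde x$ belongs to
$$W_z=\{\xi:|\xi|\le6\sqrt m,\ \Lambda_z^\circ(\xi)\ge8k/\eta\}.$$

*Choosing the lists.* If $W_i$ is empty, take the empty list. Otherwise $H\ge8k/\eta$, because $\Lambda_i^\circ\le H$. In particular $M\ge H/(2k)$.

Draw $M$ points from $\mu_i$, discard those that are not light, and divide the rest by $\sqrt\Gamma$ to obtain $(b_j)$. Fix $\xi\in W_i$. The sum of those terms $\ell(b_j,\xi)$ that are at most $H$ has mean $M\Lambda_i^\circ(\xi)$ and variance at most $MH\Lambda_i^\circ(\xi)$. By Chebyshev's inequality, it is at least $4Mk/\eta$ except with probability
$$\frac{4H}{M\Lambda_i^\circ(\xi)}\le\eta.$$

Round each $b_j$ toward zero onto the grid. This changes $\log\ell(b_j,\xi)$ by at most $9\sqrt m\sqrt{m+1}/m^2<\log2$. So $\xi$ lies in the resulting set $U_i$ with probability at least $1-\eta$. By Fubini's theorem, we can fix lists for which $\mathbb P(x_z\text{ is light and }\tilde x\notin U_z)\le C\eta$.

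*Returning to variance $1$.* To each $U$ associate
$$T=\Big\{\xi:\ \mathbb P_{g'\sim Q}\Big(\frac{\xi+\sqrt{\Gamma-1}\,g'}{\sqrt\Gamma}\in U\Big)\ge\frac12\Big\}.$$
This random map preserves $Q$ and sends $\mathcal N(x,I)$ to $\mathcal N(x/\sqrt\Gamma,I)$. By Markov's inequality, replacing $U$ by $T$ at most doubles both the $Q$-measure and the miss probability. ∎

For $x=(u,v)$ define
$$J(x)=\frac{u^2}2+K(|v|^2/m)=\frac{|x|^2}2-\kappa(|v|^2/m).$$
Call $x$ **visible** if $J(x)\ge(1+\gamma)L$. The energy gate is
$$F=\Big\{(\bar u,\bar v):\ \frac{\bar u^2}2+K\big((|\bar v|^2/m-1)_+\big)>(1+\gamma/2)L\Big\}.$$

**Lemma A.3 (energy).** *We have $Q(F)\le\eta/k$. For $g\sim Q$ and visible $x$, $\mathbb P(x+g\notin F)\le\eta$. If $u^2\ge16L$, then $u^2\,\mathbb P(x+g\notin F)\le16L/k^2$.*

*Proof.* Under $Q$, the two summands defining $F$ are independent. Each exceeds any $a>0$ with probability at most $e^{-a}$, by the Gaussian tail bound and the chi-square Chernoff bound. Their sum therefore exceeds $a$ with probability at most $(1+a)e^{-a}$. Taking $a=(1+\gamma/2)L$ proves the first claim.

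For the second claim, note that the statistic is nondecreasing in $\bar u^2$ and $|\bar v|^2$. These are independent noncentral chi-square variables, which increase stochastically with their noncentralities. We may thus shrink $x$ until $J(x)=(1+\gamma)L$. Then $|u|\le2\sqrt L$, and $\lambda=|v|^2/m\le C\sqrt{L/m}$ by (5). Typically,
$$\bar u^2/2\ge u^2/2-2r\sqrt L,\qquad |\bar v|^2/m-1\ge\lambda-Cr/\sqrt m.$$
Since $K'\le m\lambda/2$ on $[0,\lambda]$, the statistic is then at least $(1+\gamma)L-Cr\sqrt L$. By (3), this exceeds the threshold.

For the third claim, $x+g\notin F$ forces $|\bar u|\le2\sqrt L\le|u|/2$. This has probability at most $e^{-u^2/8}$. The function $ae^{-a/8}$ is decreasing for $a\ge16L$, which gives the bound. ∎

### A.4 Proofs of Theorems 4.1 and 4.2

**Lower bounds.** If $\theta\le1-\varepsilon$, Theorem 4.3 with $s=1$ and $\varepsilon/2$ gives routing error $1-o(1)$.

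For the risk, fix $\varepsilon>0$. If $\theta\le1-2\varepsilon$, apply Theorem 4.3 with $s=2L(1-\theta-\varepsilon)$. Otherwise $2L(1-\theta)_+\le4\varepsilon L$. Since $\varepsilon$ is arbitrary, the lower bound in Theorem 4.2(i) follows.

**Inputs that escape both gates.** Suppose $x=(u,v)$ is neither light nor visible. Then
$$\kappa(|v|^2/m)=|x|^2/2-J(x)>t_0-2\gamma S.$$
By (4), $K(|v|^2/m)\ge\Psi(t_0)-C\gamma L\ge(\min(\theta,4)-C\gamma)L$. Therefore
$$u^2\le2L\big(1-\min(\theta,4)+C\gamma\big).\tag{7}$$
If $\theta\ge1+\varepsilon$, the right side is negative and no such input exists.

**Choosing the gates.** We use gates $D_i=F\cup T_i$ with $T_i\in\mathcal T$. Each has $Q(D_i)\le3\eta/k$. There are at most $e^{n/m^4}\le2^n$ tuples $(D_1,\dots,D_k)$. Consider the observable loss
$$\omega=\big(1+\min(y^2,16L)\big)\,\mathbf 1[\bar x_z\notin D_z]\in[0,17L].$$
For the tuple given by Lemma A.2, light and visible inputs contribute at most $CL\eta=o(1)$ to $\mathbb E\omega$. Together with (7), this gives
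$$\mathbb E\omega\le2L(1-\theta)_++o(L),\qquad\text{and}\qquad \mathbb E\omega=o(1)\ \text{ if }\theta\ge1+\varepsilon.\tag{8}$$

A learner minimizes the empirical mean of $\omega$ over all tuples. By Hoeffding's maximal inequality, its expected excess loss is at most $CL\sqrt{(n/m^4)/n}=o(1)$. So (8) holds for learned gates too, with the expectation including the training data.

**Routing.** Select the first $i$ with $\bar x_i\in D_i$, and select block $1$ if there is none. The error is at most $\mathbb E\omega+3\eta$. By (8), this completes Theorem 4.1.

**Prediction.** Given experts with $|w_i|\le1$, define
$$f(\bar x)=\sum_i\mathbf 1[\bar x_i\in D_i]\,w_i^\top\bar x_i .$$
For an inactive block, $\zeta=w_i^\top\bar x_i$ is centered Gaussian with variance at most $1$. Splitting at $\zeta^2=4L$ gives
$$\mathbb E[\zeta^2\mathbf 1_{D_i}]\le\frac{12L\eta}k+\frac{C\sqrt L}{k^2}\le\frac C{Lk}.$$
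Cauchy–Schwarz then gives $\mathbb E[|\zeta|\mathbf 1_{D_i}]\le C/(Lk)$. The inactive blocks are independent given $z$ and the gates, so their total contribution has second moment at most $C/L$.

The active block has loss $(w_z^\top\bar x_z-y)^2$ when its gate is open, and $y^2$ otherwise. By Minkowski's inequality and the last claim of Lemma A.3,
$$\sqrt{\mathcal R(f)}\le\sqrt{\mathbb E(w_z^\top\bar x_z-y)^2+\mathbb E\omega+16L/k^2}+C/\sqrt L.\tag{9}$$

With $w_i=\beta_i$, the first term under the root equals $1$, and (8) proves the upper bound in (i). With $w_i=w_i^\star$, which has norm at most $1$, that term equals $\mathcal R_{\rm Sparse}\le1$. This proves (ii).

For (iii), take $w_i=\beta_i$ and $D_i=\{\bar u^2>(2+\gamma)L\}$. Then $Q(D_i)\le\eta/k$, and the last claim of Lemma A.3 holds for $D_i$ with the same proof. So (9) applies. Inputs with $u^2\ge2(1+\gamma)L$ typically open the gate. Hence $\mathbb E\omega\le(2+o(1))L$ on every instance. ∎

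### A.5 Proof of Remark 4.4

Fix any $a>0$. In the instances of Theorem 4.3, replace $\mu_i$ by
$$(1-\rho)\mu_i+\rho\,\mathcal N\big(0,(a/\rho)I\big),\qquad \rho=\frac{L^{-8}}{2m^2n}.$$
Then $\Sigma_i\succeq aI$. The vector $\beta_i$ is still an eigenvector, with an eigenvalue that does not depend on the codewords. The Bayes error increases by at most $\rho$, so on $\Omega$ the instance stays $\Gamma$-routable.

With probability $1-o(1)$, neither the training sample nor the test point uses the new component. Losses are nonnegative, and the clipped losses on the original component are bounded by $4s$. Both lower bounds therefore persist.

As $a\to\infty$, (1) gives $\mathcal R_{\rm Sparse}\to1$ and $\mathcal R_{\rm Dense}\to k$. When $\theta\to0$, we may take $s=(2-o(1))L$. Theorem 4.2(iii) supplies the matching upper bound. ∎
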